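\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thecondition}{A\arabic{condition}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Propensity score weighting with clusters of bounded average size:\\
root-$n$ inference and the exact tail threshold}
\author{Claude}
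\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity score weighting can be biased when a cluster-level confounder is unmeasured. Yang (2017) stated a central limit theorem for a calibrated weighting estimator under generalized linear mixed models with unspecified links, but its regularity conditions include consistency of the estimator. Later limit theory for nonlinear models relies on a sufficient statistic or lets the cluster sizes diverge. We show that unequal cluster sizes offer another route: a few large clusters can remove the bias of the many small ones. We construct an augmented weighting estimator of the population average treatment effect that is root-$n$ consistent and asymptotically normal while the average cluster size stays bounded. The links and the distribution of the cluster effect are unknown, and the mixed models may be replaced by a nonparametric analytic class. We require that a fraction of order $\rho^{r}$ of the clusters have more than $r$ units. We find the critical value of $\rho$ exactly, together with the minimax exponent below it, which is a harmonic measure. A logistic propensity score makes the outcome model unnecessary. In that case, with geometric cluster sizes and cluster treatment rates in $[\epsilon,1-\epsilon]$, the root-$n$ rate is attainable when the mean cluster size exceeds $1/\epsilon$ and unattainable when it is below $1/\epsilon$.
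\end{abstract}

\section{Introduction}

Treated and untreated units in an observational study usually differ in ways that also affect the outcome. If these differences are recorded, weighting by the inverse propensity score makes the two groups comparable \citep{rosenbaum1983}. When units belong to schools, hospitals or districts, some of the differences are unrecorded features of the cluster. The propensity score then contains one unknown effect per cluster, and a small cluster says little about its own effect. \citet{li2013} study the resulting behavior of fixed and random effects weighting.

\citet{yang2017} proposed weights calibrated to balance the covariates and the cluster indicators. Theorem 1 of that paper asserts asymptotic normality when the treatment and the outcome follow generalized linear mixed models. It leaves the links unspecified and permits small clusters. However, its Condition A1(i) assumes that the estimator converges to the average treatment effect. The models do not imply this. With bounded cluster sizes the effect can be unidentified even when both links and all coefficients are known; see Theorem \ref{thm:logit}(ii). The journal version \citep{yang2018} states consistency under a correct propensity score model or a linear outcome model.

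Other work takes one of two routes. The first conditions on a sufficient statistic for the cluster effect. \citet{he2018}, following \citet{skinner2011}, uses a known link and assumes that every cluster contains both treatments. \citet{arkhangelsky2019} use an exponential family and estimate the effect in a subpopulation with overlap; see \citet{benmichael2026} for related weighting methods. The second route lets all cluster sizes diverge. \citet{bonhomme2026} remove the bias to any fixed order. \citet{beyhum2026}, extending \citet{dhaene2023}, obtain a bias exponentially small in the cluster size, and asymptotic normality, when the likelihood is known. In short panels, average effects are in general only partially identified \citep{davezies2021}.

Our goal is root-$n$ inference on the population effect with unknown links and bounded average cluster size. Theorem \ref{thm:main} gives the conclusion of Yang's theorem for a new estimator, with a consistent variance estimator. It does not assume consistency, places no upper bound on the cluster sizes, and does not require linear predictors or both treatments in each cluster. It requires bounded covariates, smoothness, and a lower bound on the tail of the cluster sizes. Theorem \ref{thm:minimax} shows that the exponential rate in this tail condition is exact, and gives the minimax rate when the condition fails. Theorem \ref{thm:logit} removes the outcome model when the propensity score is logistic. To our knowledge, neither the threshold nor inference in this regime has been obtained before.

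\section{Basic setup}

\subsection{Observed data structure}

There are $m$ independent clusters. Cluster $i$ has $n_i\geq1$ units, and $n=\sum_in_i$. As in \citet{yang2017}, the sizes are nonrandom and may change with $m$. For unit $j$ in cluster $i$ we observe $O_{ij}=(X_{ij},A_{ij},Y_{ij})$, with covariates $X_{ij}\in[0,1]^d$, treatment $A_{ij}\in\{0,1\}$ and outcome $Y_{ij}=Y_{ij}(A_{ij})$. The potential outcomes $Y_{ij}(0)$ and $Y_{ij}(1)$ have finite variances.

The latent cluster variables $U_i$ are independent and identically distributed (i.i.d.), and may have any dimension. Given $U_i$, the vectors $\{X_{ij},A_{ij},Y_{ij}(0),Y_{ij}(1)\}$ are i.i.d.\ with a law determined by $U_i$. We drop subscripts for a generic unit and write $A^{(a)}=1(A=a)$. The estimand is
\[
\tau=E\{\tau(U)\},\qquad \tau(U)=E\{Y(1)-Y(0)\mid U\}.
\]

\subsection{Models and assumptions}

Let $P=\pr(A=1\mid U)$ be the latent treatment rate of a cluster.

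\begin{assumption}[Latent ignorability]\label{as:ign}
$\{Y(0),Y(1)\}\indep A\mid X,U$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
Almost surely, $0<\pr(A=1\mid X,U)<1$ and $P\in I=[\underline p,\bar p]$, where $0<\underline p<\bar p<1$ are given.
\end{assumption}

The models of \citet{yang2017}, with the intercepts written out, are
\begin{equation}\label{eq:glmm}
g[E\{Y(a)\mid X,U\}]=\beta_{a0}+X^{\T}\beta_a+U,\qquad
\pr(A=1\mid X,U)=h(\gamma_0+X^{\T}\gamma+U),
\end{equation}
with a scalar random effect $U$ independent of $X$. In these models $P$ is an increasing function of $U$, so both regressions are functions of $(X,P)$. We retain only this feature and smoothness.

Fix an integer $s>d/2$, and let $\Hs$ be the complex Sobolev space $H^s\{(0,1)^d\}$. It satisfies $\|f_1f_2\|\leq C\|f_1\|\|f_2\|$ and embeds in a H\"older space on $[0,1]^d$ \citep[Chapter 4]{adams2003}. Fix a bounded, open, convex set $\Omega\subset\mathbb C$ that contains $I$ and is symmetric about the real axis. Let $\F_B$ consist of the functions $f(x,z)$ that are real for $z\in I$ and for which $z\mapsto f(\cdot,z)$ is a holomorphic map from $\Omega$ to $\Hs$ with norm at most $B$.

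\begin{assumption}[Smoothness]\label{as:smooth}
The propensity score has the form $\pr(A=1\mid X,U)=e(X,P)$. The functions $\alpha_1=1/e$, $\alpha_0=1/(1-e)$ and $\mu_a(x,p)=E\{Y(a)\mid X=x,P=p\}$, $a=0,1$, have versions in $\F_B$.
\end{assumption}

The covariates may depend on $U$, and the outcomes may depend on features of $U$ other than $P$. No density is assumed for $(X,P)$. Corollary \ref{cor:glmm} verifies Assumption \ref{as:smooth} for \eqref{eq:glmm} with analytic links.

Let $M_r=\#\{i:n_i>r\}$ and $R=\max_in_i$.

\begin{assumption}[Cluster sizes]\label{as:size}
There are constants $c_0>0$ and $\rho\in(0,1)$ such that $1+M_r\geq c_0m\rho^r$ for all $m$ and all $r\geq0$.
\end{assumption}

The leading example is the geometric profile $M_r=\lfloor m\rho^r\rfloor$, whose average size tends to $1/(1-\rho)$. The assumption also holds if all sizes exceed $\log m/\log(1/\rho)$. Appendix B shows that our limit theorems extend to i.i.d.\ sizes that are independent of the data and satisfy $\pr(n_i>r)\geq c\rho^r$.

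\subsection{Inverse probability of treatment weighting}

For a function $\phi(o,z)$ write $\EE\phi=E\{\phi(O,P)\}$, holding $\phi$ fixed if it has been estimated. Assumptions \ref{as:ign}--\ref{as:smooth} make treatment ignorable given $(X,P)$. Hence $\tau=\EE\psi$, where
\begin{equation}\label{eq:psi}
\psi=\psi_1-\psi_0,\qquad \psi_a(O,z)=\mu_a(X,z)+A^{(a)}\alpha_a(X,z)\{Y-\mu_a(X,z)\}
\end{equation}
is the augmented weighting function of \citet{robins1994}. The true weights solve the balancing equations
\begin{equation}\label{eq:balance}
\EE\{(A^{(a)}\alpha_a-1)f\}=0\quad\text{for all bounded }f(x,p).
\end{equation}
Yang's calibration balances sums of a linear function of $X$ and a function of $U$. A nonlinear outcome link creates interactions between $X$ and $U$, which that calibration leaves unbalanced. To balance them we need a sample version of $\EE$. Substituting the observed treated fraction for $P$ does not suffice, since its error stays of order one in a typical cluster.

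\section{Proposed methodology}

\subsection{Pooling across cluster sizes}

Let $K_r$ be a function of $r+1$ units $O_0,\ldots,O_r$ from one cluster. When $n_i>r$, let $T_i(K_r)$ be its average over all ordered $(r+1)$-tuples of distinct units in cluster $i$. For a sequence $K=(K_r)_{r\geq0}$ define
\begin{gather}
\bar T(K_r)=\frac1{M_r}\sum_{i:n_i>r}T_i(K_r),\qquad \TT(K)=\sum_{r<R}\bar T(K_r),\label{eq:T}\\
\hat V(K)=\sum_{i=1}^m\Big\{\sum_{r<n_i}\frac{T_i(K_r)-\bar T(K_r)}{M_r}\Big\}^2.\nonumber
\end{gather}
Thus $\TT(K)$ estimates each term of $\sum_rE(K_r)$ from the clusters large enough to contain it. At least of order $m\rho^r$ clusters are available for term $r$. We therefore seek a series for $\EE\phi$ in which $E(K_r^2)$ decays faster than $\rho^r$.

For $z\in\mathbb C$ and $p\in(0,1)$ let
\[
w(z,p)=\frac{|z|^2}{p}+\frac{|1-z|^2}{1-p}=1+\frac{|z-p|^2}{p(1-p)}.
\]
Its minimizer over $p\in I$ is the point $p_z$ of $I$ nearest to $|z|/(|z|+|1-z|)$. For $\lambda\in(0,1)$ define
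\begin{equation}\label{eq:D}
\D_\lambda=\{z:w(z,p_z)\leq1/\lambda\},\qquad \rho_\Omega=\max_{z\notin\Omega}\frac1{w(z,p_z)}\in(0,1).
\end{equation}
The set $\D_\lambda$ is the union of the closed discs with center $p\in I$ and radius $\{(\lambda^{-1}-1)p(1-p)\}^{1/2}$. The radius is concave in $p$, so $\D_\lambda$ is convex. It contains $I$ in its interior, and it lies in $\Omega$ exactly when $\lambda>\rho_\Omega$.

Let $\Gamma=\partial\D_\lambda$, and put
\[
c_z=\frac{\bar z-p_z}{|z-p_z|^2+p_z(1-p_z)},\qquad L_z(t)=1-c_z(z-t).
\]
Lemma \ref{lem:contract} shows that, for $z\in\Gamma$,
\begin{equation}\label{eq:key}
E\{|L_z(A)|^2\mid U\}\leq\lambda,\qquad
\sum_{r\geq0}c_zE\Big\{\prod_{l=1}^rL_z(A_l)\,\Big|\,U\Big\}=\frac1{z-P}.
\end{equation}
For $\phi$ holomorphic in $z$ near $\D_\lambda$, Cauchy's formula now leads to
\begin{equation}\label{eq:Ehat}
K_r^\phi=\frac1{2\pi\ii}\oint_\Gamma\phi(O_0,z)\,c_z\prod_{l=1}^rL_z(A_l)\,dz,\qquad \hat\EE\phi=\TT(K^\phi).
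\end{equation}
By symmetry, $K_r^\phi$ is real when $\phi$ is real on $I$.

\subsection{The new weighting estimator}

Suppose that $\rho>\rho_\Omega$, and fix $\lambda\in(\rho_\Omega,\rho)$.
\begin{description}
\item[Step 1.] For $a=0,1$, obtain calibrated weights $\hat\alpha_a$ by minimizing $\hat\EE(A^{(a)}f^2-2f)$ over $f\in\F_B$. The population first-order condition of this problem is \eqref{eq:balance}.
\item[Step 2.] For $a=0,1$, obtain $\hat\mu_a$ by minimizing $\hat\EE(A^{(a)}f^2-2A^{(a)}Yf)$ over $f\in\F_B$.
\item[Step 3.] Insert $\hat\alpha_a$ and $\hat\mu_a$ in \eqref{eq:psi} to form $\hat\psi$, and set
\begin{equation}\label{eq:est}
\hat\tau=\hat\EE\hat\psi,\qquad \hat V_1=\hat V(K^{\hat\psi}).
\end{equation}
\end{description}
Minimization to within $1/m$ suffices. A measurable choice can be made from a countable subset of $\F_B$ that is dense for locally uniform convergence. Every cluster is used, including singletons and clusters with only one treatment.

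\begin{remark}
Several ingredients are known. Randomly truncated series remove bias in Monte Carlo methods \citep{rhee2015}, and products of linear factors estimate a reciprocal mean \citep{moka2019,chopin2025}. \citet{nacu2005} connect analyticity of a function of a coin's bias with exponential tails of the number of tosses needed to simulate it. Steps 1 and 2 use corrected losses, as in \citet{stefanski1989} and \citet{nakamura1990}, and the population loss in Step 1 is that of Riesz regression \citep{chernozhukov2021}. The construction specific to this article is the choice of $\Gamma$ and $c_z$. It gives \eqref{eq:key} for all latent rates at once and reaches the critical tail.
\end{remark}

\section{Main results}

Limits are taken as $m\to\infty$. The normal limit uses Condition \ref{cond} in the Appendix, which excludes a degenerate variance and a finitely supported $P$ given $X$.

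The argument rests on the identity
\begin{equation}\label{eq:dr}
\EE\hat\psi_a-E\{Y(a)\}=-\EE\{A^{(a)}(\hat\alpha_a-\alpha_a)(\hat\mu_a-\mu_a)\}.
\end{equation}
The losses are estimated uniformly at rate $m^{-1/2}$, so both errors on the right are $O_p(m^{-1/4})$ in $L^2$. Analytic continuation then gives consistency on $\Gamma$, which improves the rates to $o_p(m^{-1/4})$. This holds however close $\rho$ is to $\rho_\Omega$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:ign}--\ref{as:size} hold with $\rho>\rho_\Omega$.
\begin{itemize}
\item[(i)] $E|\hat\tau-\tau|\leq C[1+\{E(Y^2)\}^{1/2}]m^{-1/2}$, where $C$ depends only on $(d,s,I,\Omega,B,\lambda,\rho,c_0)$.
\item[(ii)] Fix a distribution and suppose that Condition \ref{cond} holds. Then $V_1=\var(\hat\EE\psi)$ has exact order $1/m$, $\hat V_1/V_1\to1$ in probability, and
\[
V_1^{-1/2}(\hat\tau-\tau)\to\N(0,1)
\]
in distribution. If also $M_r/m\to1$ for each $r$, then $mV_1\to\var\{\tau(U)\}$.
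\end{itemize}
\end{theorem}

When the average size is bounded, $m^{-1/2}$ is of order $n^{-1/2}$. When most clusters grow, the estimator is asymptotically as precise as the average of the true effects $\tau(U_i)$.

\begin{corollary}\label{cor:glmm}
Suppose that Assumptions \ref{as:ign} and \ref{as:pos} and the models \eqref{eq:glmm} hold. Let $h:\mathbb R\to(0,1)$ be a real analytic bijection with $h'>0$, and let $g^{-1}$ be real analytic on $\mathbb R$. Then Assumption \ref{as:smooth} holds for every sufficiently thin $\Omega$ and all sufficiently large $B$. Condition \ref{cond}(ii) holds if $U$ has infinite support.
\end{corollary}

The corollary covers logit, probit and complementary log-log links, as well as identity and log links for the outcome. The analyst need not know which applies. If the sizes are drawn from a fixed distribution with a tail heavier than every exponential, such as a discretized lognormal, the tail condition holds for every $\rho<1$. It is then met whatever the analytic links are.

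We next show that $\rho_\Omega$ is critical for all estimators. Let $\omega_\lambda$ be the continuous function on $\mathbb C$ that is $0$ on $I$, is $1$ outside the interior of $\D_\lambda$, and is harmonic in between. Let $\mathcal M$ be the set of distributions that satisfy Assumptions \ref{as:ign}--\ref{as:smooth} and $E(Y^2)\leq1$.

\begin{theorem}\label{thm:minimax}
Suppose that $0,1\notin\bar\Omega$ and that $B\geq B_0$, a constant depending only on $(\Omega,d,s)$. Suppose that Assumption \ref{as:size} holds and that $M_r\leq c_1m\rho^r$ for all $m$ and $r$. Then
\[
\inf_{\tilde\tau}\sup_{\mathcal M}E|\tilde\tau-\tau|=m^{-\kappa/2+o(1)},\qquad \kappa=\min_{z\notin\Omega}\omega_\rho(z)\in(0,1],
\]
where the infimum is over all estimators. If $\rho<\rho_\Omega$, then $\kappa<1$.
\end{theorem}

\begin{remark}
The lower bound follows the duality approach of \citet{donoho1991} and \citet{polyanskiy2019}; the latter also combine it with complex analysis. The upper bound uses a classical expansion of analytic functions \citep{erokhin1968}. \citet{lee2025} study density estimation in binomial mixtures with unequal numbers of trials, with conditions on the harmonic mean of those numbers. For our estimand, the upper tail decides the rate.
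\end{remark}

\section{Extension to unrestricted outcomes}

We now replace Assumption \ref{as:smooth} by
\begin{equation}\label{eq:logit}
\mathrm{logit}\,\pr(A=1\mid X,U)=X^{\T}\gamma+b(U),
\end{equation}
with $\gamma$ and $b(\cdot)$ unknown. The outcome regressions and the dependence between $X$ and $U$ are not modeled. Let $D=X_1-X_0$ and $K_0=(2A_0-1)Y_0$. For $r\geq1$ let
\[
K_r(\gamma)=A_0Y_0\,e^{D^{\T}\gamma}\prod_{l=1}^r(1-A_l)-(1-A_0)Y_0\,e^{-D^{\T}\gamma}\prod_{l=1}^rA_l.
\]
Dots will denote derivatives in $\gamma$.
\begin{description}
\item[Step 1.] Let $\hat\gamma$ minimize $\bar T\{l(\gamma)\}$, where $l(\gamma)=A_0(1-A_1)\log(1+e^{D^{\T}\gamma})$ is the usual pairwise conditional logistic loss.
\item[Step 2.] Set $\check\tau=\TT\{K(\hat\gamma)\}$. This is a weighting estimator with nonnegative weights.
\item[Step 3.] Set $\hat G=\TT\{\dot K(\hat\gamma)\}$ and $\hat H=\bar T\{\ddot l(\hat\gamma)\}$. Form $\check K$ from $K(\hat\gamma)$ by subtracting $\hat G^{\T}\hat H^{-1}\dot l(\hat\gamma)$ from the term with $r=1$, and set $\hat V_2=\hat V(\check K)$.
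\end{description}

\begin{theorem}\label{thm:logit}
Let $\rho_*=\max(1-\underline p,\bar p)$.
\begin{itemize}
\item[(i)] Suppose that Assumptions \ref{as:ign}, \ref{as:pos} and \ref{as:size} hold with $\rho>\rho_*$, together with \eqref{eq:logit} and Condition \ref{cond}(i). Let $E\{\var(X\mid U)\}$ be positive definite. Then $m\hat V_2=O_p(1)$ and $\hat V_2^{-1/2}(\check\tau-\tau)\to\N(0,1)$ in distribution.
\item[(ii)] Suppose that $M_r\leq c_1m\rho^r$ for all $m$ and $r$, with $\rho<\rho_*$. There is an instance of \eqref{eq:glmm}, with a binary outcome, logistic $h$, and known links and coefficients, in which
\[
\inf_{\tilde\tau}\sup E|\tilde\tau-\tau|\geq cm^{-1/2+\delta}
\]
for some $c,\delta>0$. The supremum is over the distributions of $U$ that satisfy Assumption \ref{as:pos}. If the sizes are bounded, $\tau$ is not identified in this instance.
\end{itemize}
\end{theorem}

For the geometric profile and $I=[\epsilon,1-\epsilon]$, the critical mean size is therefore $1/\epsilon$. If cluster treatment rates lie between $25\%$ and $75\%$, any mean size above four permits root-$n$ inference. Below four, no estimator attains that rate uniformly.

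\section{Discussion}

Inference on the population effect does not require the typical cluster to be large. It requires enough large clusters, and Theorems \ref{thm:main}--\ref{thm:logit} determine how many on the exponential scale. At the critical value itself, we do not determine whether the root-$n$ rate is attained.

The method uses large clusters to learn about small ones, so it depends on size being unrelated to the cluster effect. This is implicit in Theorem 1 of \citet{yang2017}, and it can be arranged in two-stage surveys by randomizing the number of units sampled per cluster. It may fail for naturally formed clusters. We do not claim efficiency when the average size is bounded. The criteria in Steps 1 and 2 of Section 3.2 need not be convex, and their computation and the data-driven choice of $(\Omega,B,\lambda)$ need further study.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
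\setcounter{equation}{0}

\subsection*{Appendix A. Regularity conditions and lemmas}

\begin{condition}\label{cond}
(i) Either $\var\{\tau(U)\}>0$, or $n/m$ is bounded and $E\{\var(Y\mid X,A,U)\}>0$. (ii) For almost every $x$, the distribution of $P$ given $X=x$ has infinite support.
\end{condition}

Constants $c,C>0$ may change from line to line and do not depend on $m$.

\begin{lemma}\label{lem:contract}
Under Assumption \ref{as:pos}, \eqref{eq:key} holds for every $z\in\Gamma$.
\end{lemma}

\begin{proof}
Let
\[
F(c,p)=p|1-c(z-1)|^2+(1-p)|1-cz|^2=|1-c(z-p)|^2+|c|^2p(1-p).
\]
Completing the square gives $\min_cF(c,p)=1/w(z,p)$, with minimizer $c_z$ when $p=p_z$. The affine function $F(c_z,\cdot)$ lies above $1/w(z,\cdot)$ on $(0,1)$ and touches it at $p_z$, so it is the tangent there. Since $p_z$ maximizes $1/w(z,\cdot)$ over $I$, the tangent is at most $1/w(z,p_z)=\lambda$ on $I$. This is the first claim. It implies $|L_z(P)|\leq\lambda^{1/2}$, so the series in \eqref{eq:key} equals $c_z\sum_rL_z(P)^r=1/(z-P)$.
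\end{proof}

Write $\xi=(2A-1)\{Y-E(Y\mid X,A,U)\}$.

\begin{lemma}\label{lem:series}
Let Assumption \ref{as:size} hold. Let the $K_r$ take values in a separable Hilbert space, with $E\|K_r\|^2\leq b^2\lambda^r$ for some $\lambda<\rho$. Put $\theta(U)=\sum_rE(K_r\mid U)$ and $\theta=E\{\theta(U)\}$.
\begin{itemize}
\item[(a)] $E\|\TT(K)-\theta\|^2\leq Cb^2/m$ with $C=C(c_0,\rho,\lambda)$, and $\|E\TT(K)-\theta\|=o(m^{-1/2})$.
\end{itemize}
For the remaining parts, let $K$ be real, let $K$ and the distribution be fixed, and put $V=\var\{\TT(K)\}$.
\begin{itemize}
\item[(b)] $\liminf mV\geq\var\{\theta(U)\}$, and $mV\to\var\{\theta(U)\}$ if $M_r/m\to1$ for each $r$. If the $K_r$ involve no outcome other than $Y_0$, then $\liminf nVE(\xi^2)\geq\{\sum_rE(K_r\xi_0)\}^2$.
\item[(c)] If $\liminf mV>0$, then $V^{-1/2}\{\TT(K)-\theta\}\to\N(0,1)$. If also $|\hat K_r-K_r|\leq\epsilon_mW_r$ on the sample for all $r$, where $\epsilon_m=o_p(1)$ and the fixed kernels $W_r$ satisfy $E(W_r^2)\leq C\lambda^r$, then $\hat V(\hat K)/V\to1$ in probability.
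\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $q=(\lambda/\rho)^{1/2}<1$. For $r<R$ we have $2M_r\geq1+M_r\geq c_0m\rho^r$. Jensen's inequality and independence across clusters give
\[
\{E\|\bar T(K_r)-EK_r\|^2\}^{1/2}\leq b(\lambda^r/M_r)^{1/2}\leq Cbm^{-1/2}q^r.
\]
Since $M_R=0$, we have $c_0m\rho^R\leq1$. Thus $R\to\infty$, and the bias is at most $b\sum_{r\geq R}\lambda^{r/2}\leq Cbm^{-1/2}q^R$. Summing these bounds proves (a).

(b) Let $S_{ir}=(m/M_r)\{T_i(K_r)-EK_r\}$ if $n_i>r$, and $S_{ir}=0$ otherwise. Put $S_i=\sum_rS_{ir}$ and $\|S\|_m^2=m^{-1}\sum_iE(S_i^2)$. Then
\begin{equation}\label{eq:S}
\TT(K)-E\TT(K)=m^{-1}\sum_iS_i,\qquad mV=\|S\|_m^2,\qquad \|S_{\cdot r}\|_m\leq Cq^r.
\end{equation}
Let $s_i(u)=E(S_i\mid U_i=u)$. Two applications of Jensen's inequality give
\[
mV\geq E\Big\{m^{-1}\sum_is_i(U)\Big\}^2=\var\Big\{\sum_{r<R}E(K_r\mid U)\Big\}\to\var\{\theta(U)\}.
\]
If $M_r/m\to1$ for each $r$, then $m^{-1}\sum_in_i^{-1}\to0$. The standard variance bound for U-statistics gives $E\{T_i(K_r)-E(K_r\mid U_i)\}^2\leq(r+1)b^2/n_i$. Hence the array $S_{ir}-\{E(K_r\mid U_i)-EK_r\}$ tends to zero in $\|\cdot\|_m$ for each $r$. Dominated convergence over $r$ gives $mV\to\var\{\theta(U)\}$.

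For the last claim, $K_r$ is uncorrelated with $\xi_j$ for $j\neq0$. The covariance of $\TT(K)$ with $\sum_{i,j}\xi_{ij}$ is therefore $\sum_{r<R}E(K_r\xi_0)$. The sum $\sum_{i,j}\xi_{ij}$ has variance $nE(\xi^2)$, and the Cauchy--Schwarz inequality applies.

(c) For fixed $r$, the factor $m/M_r$ in $S_{ir}$ is bounded, and $T_i(K_r)^2$ is at most an average of copies of the integrable variable $K_r^2$. So the $S_{ir}^2$ are uniformly integrable over $i$ and $m$. Together with the geometric bound in \eqref{eq:S}, this gives
\[
\lim_{t\to\infty}\sup_m m^{-1}\sum_iE\{S_i^21(|S_i|>t)\}=0.
\]
Lindeberg's condition follows, and the bias is negligible by (a). Truncation at $t$ also gives $m^{-1}\sum_iS_i^2-mV=o_p(1)$.

Write $m\hat V(\hat K)=m^{-1}\sum_i\hat S_i^2$, where $\hat S_i=\sum_{r<n_i}(m/M_r)\{T_i(\hat K_r)-\bar T(\hat K_r)\}$. Centering reduces a sum of squares, so Minkowski's inequality yields
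\[
\Big\{m^{-1}\sum_i(\hat S_i-S_i)^2\Big\}^{1/2}
\leq\sum_{r<R}(m/M_r)^{1/2}\big\{\epsilon_m\bar T(W_r^2)^{1/2}+|\bar T(K_r)-EK_r|\big\}.
\]
The coefficient of $\epsilon_m$ has expectation at most $C\sum_rq^r$. The remainder has expectation at most $C\sum_{r<R}q^rM_r^{-1/2}$, which tends to zero because $M_r\to\infty$ for each $r$. Since $mV$ is bounded away from zero and infinity, $\hat V(\hat K)/V\to1$ in probability.
\end{proof}

Let $\|f\|_\Gamma=\max_{z\in\Gamma}\|f(\cdot,z)\|$. Let $|f|_*$ be the maximum of $|f(x,z)|$ over $z\in\Gamma$ and $x$ in the support of $X$.

\begin{lemma}\label{lem:unif}
Let Assumptions \ref{as:pos} and \ref{as:size} hold, let $\lambda<\rho$, and let $Z$ be a square integrable function of $O$. There is a random variable $\Xi$ with $E(\Xi)\leq C\{E(Z^2)/m\}^{1/2}$ such that
\[
|(\hat\EE-\EE)(Zf)|\leq\Xi\,\|f\|_\Gamma
\]
for all $\Hs$-valued $f$ holomorphic near $\D_\lambda$. If $\hat f$ is a random function of this kind with $\|\hat f\|_\Gamma\leq C$ and $|\hat f|_*=o_p(1)$, then $(\hat\EE-\EE)(Z\hat f)=o_p(m^{-1/2})$.
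\end{lemma}

\begin{proof}
Let $\delta_x$ denote evaluation at $x$, an element of the Hilbert space $\Hs^*$. By the Sobolev embedding, $x\mapsto\delta_x$ is bounded and uniformly continuous. For $z\in\Gamma$ put $K_r^z=c_zZ_0\delta_{X_0}\prod_{l=1}^rL_z(A_l)$. By \eqref{eq:key},
\[
E\|K_r^z\|^2\leq CE(Z^2)\lambda^r,\qquad \theta^z:=\sum_rE(K_r^z)=E\{Z\delta_X/(z-P)\}.
\]
Cauchy's formula and Fubini's theorem give
\[
(\hat\EE-\EE)(Zf)=\frac1{2\pi\ii}\oint_\Gamma\{\TT(K^z)-\theta^z\}[f(\cdot,z)]\,dz.
\]
Take $\Xi=\oint_\Gamma\|\TT(K^z)-\theta^z\|\,|dz|$ and apply Lemma \ref{lem:series}(a).

For the second claim, fix $\epsilon>0$. Choose points $x_1,\ldots,x_N$ in the support of $X$, and a measurable rounding $[X]$ to these points with $\|\delta_X-\delta_{[X]}\|\leq\epsilon$. Write
\[
f(X,z)=(\delta_X-\delta_{[X]})[f(\cdot,z)]+\sum_k1([X]=x_k)f(x_k,z).
\]
Apply the preceding argument to each term, with scalar kernels for the last $N$ terms. This bounds $|(\hat\EE-\EE)(Z\hat f)|$ by $\Xi_0\|\hat f\|_\Gamma+|\hat f|_*\sum_{k=1}^N\Xi_k$, where $E(\Xi_0)\leq C\epsilon m^{-1/2}$ and $E(\Xi_k)\leq Cm^{-1/2}$. Let $m\to\infty$ and then $\epsilon\to0$.
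\end{proof}

\begin{lemma}\label{lem:cont}
Suppose that $\D_\lambda\subset\Omega$ and that Assumption \ref{as:pos} and Condition \ref{cond}(ii) hold. If $f_k\in\F_{2B}$ and $\EE f_k^2\to0$, then $|f_k|_*\to0$.
\end{lemma}

\begin{proof}
By the Sobolev embedding and Cauchy's estimates, the $f_k$ are bounded and equicontinuous on compact subsets of $[0,1]^d\times\Omega$. Every subsequence has a further subsequence converging locally uniformly to a continuous $f$ that is holomorphic in $z$. The limit satisfies $f(X,P)=0$ almost surely. For almost every $x$, the function $f(x,\cdot)$ thus has infinitely many zeros in $I$, and so vanishes on $\Omega$. By continuity this holds for every $x$ in the support of $X$. Hence $|f|_*=0$.
\end{proof}

\subsection*{Appendix B. Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:glmm}}

\paragraph{Part (i).}
Choose $B'$ so that $\F_{B'}$ contains $\F_B$ and all products of two of its members. Let $\Delta$ be the supremum of $|(\hat\EE-\EE)(Zf)|$ over $f\in\F_{B'}$ and $Z\in\{1,A^{(a)},A^{(a)}Y:a=0,1\}$.

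Each loss in Steps 1 and 2 has the form $\ell(f)=A^{(a)}f^2-2Zf$. Its target $f_0$, which is $\alpha_a$ or $\mu_a$, satisfies $E(A^{(a)}f_0-Z\mid X,P)=0$. The estimate $\hat f$ therefore obeys
\begin{equation}\label{eq:basic}
\EE\{A^{(a)}(\hat f-f_0)^2\}=\EE\{\ell(\hat f)-\ell(f_0)\}
\leq|(\hat\EE-\EE)\{\ell(\hat f)-\ell(f_0)\}|+m^{-1}.
\end{equation}
The right side is at most $6\Delta+m^{-1}$. Also $|(\hat\EE-\EE)\hat\psi|\leq6\Delta$. Identity \eqref{eq:dr} follows by conditioning on $(X,P)$, and with the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:oracle}
|\hat\tau-\tau|\leq18\Delta+2m^{-1}.
\end{equation}
Lemma \ref{lem:unif} now proves (i). The derivation of \eqref{eq:oracle} used only that $\hat\EE$ is a real linear functional.

\paragraph{Part (ii).}
Since $E(A^{(a)}\mid X,P)=1/\alpha_a\geq c$, inequality \eqref{eq:basic} gives $\EE(\hat f-f_0)^2=o_p(1)$. Lemma \ref{lem:cont} gives $|\hat f-f_0|_*=o_p(1)$ for all four estimated functions, and hence also for their products. By the second part of Lemma \ref{lem:unif}, the right side of \eqref{eq:basic} is $o_p(m^{-1/2})$, and so is $(\hat\EE-\EE)(\hat\psi-\psi)$. Using \eqref{eq:dr} again,
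\[
\hat\tau-\tau=\TT(K^\psi)-\tau+o_p(m^{-1/2}).
\]
Let $W_r=(1+|Y_0|)\oint_\Gamma\prod_{l=1}^r|L_z(A_l)|\,|dz|$. By \eqref{eq:key}, $E(W_r^2)\leq C\lambda^r$. We have $|K_r^\psi|\leq CW_r$, and $|K_r^{\hat\psi}-K_r^\psi|\leq\epsilon_mW_r$ for some $\epsilon_m=o_p(1)$ not depending on $r$. Equation \eqref{eq:key} and Cauchy's formula give $\sum_rE(K_r^\psi\mid O_0,U)=\psi(O_0,P)$. Consequently
\[
\theta(U)=\tau(U),\qquad \sum_rE(K_r^\psi\xi_0)=E\{\alpha_A(X,P)\xi^2\}\geq E(\xi^2).
\]
Condition \ref{cond}(i) and Lemma \ref{lem:series}(b) give $\liminf mV_1>0$. All the claims now follow from Lemma \ref{lem:series}.\hfill$\square$

\paragraph{Corollary \ref{cor:glmm}.}
Since $X$ is bounded, $p(u)=E\{h(\gamma_0+X^{\T}\gamma+u)\}$ is a real analytic bijection from $\mathbb R$ to $(0,1)$ with positive derivative. Its inverse $u(p)$ is real analytic, and $U=u(P)$. Substitution in \eqref{eq:glmm} shows that $\alpha_a$ and $\mu_a$ are real analytic on $\mathbb R^d\times(0,1)$. They extend holomorphically to a complex neighborhood of $[0,1]^d\times I$. If $[0,1]^d\times\bar\Omega$ lies in this neighborhood, Cauchy's estimates place them in $\F_B$ for large $B$. Finally, $P$ is independent of $X$ and is a strictly increasing function of $U$, which gives the last claim.\hfill$\square$

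\paragraph{Random sizes.}
Suppose that the $n_i$ are i.i.d., independent of the data, with $\pr(n_i>r)\geq c\rho^r$. Take $c_0\leq c/2$. The inequality in Assumption \ref{as:size} can fail at $r$ only if $c_0m\rho^r>1$ and $M_r<E(M_r)/2$. By Chebyshev's inequality, the total probability of failure is at most
\[
\sum_{r:\,c_0m\rho^r>1}\frac4{cm\rho^r}\leq\frac{4c_0}{c(1-\rho)}.
\]
The studentized limits hold along every sequence of sizes that satisfies the assumptions, and the estimators do not involve $c_0$. Conditioning on the sizes and letting $c_0\downarrow0$ extends these limits to random sizes. In Condition \ref{cond}(i), boundedness of $n/m$ is then replaced by $E(n_i)<\infty$.

\subsection*{Appendix C. Proof of Theorem \ref{thm:minimax}}

\begin{lemma}\label{lem:omega}
As $\lambda\to\rho$, $\omega_\lambda\to\omega_\rho$ uniformly.
\end{lemma}

\begin{proof}
Take $\lambda_1<\lambda_2$ near $\rho$. The description by discs shows that $\D_{\lambda_1}$ lies within distance $t=C(\lambda_2-\lambda_1)$ of $\D_{\lambda_2}$. By convexity, each $z\in\D_{\lambda_1}\setminus\mathrm{int}\,\D_{\lambda_2}$ is within $t$ of some $\zeta\in\partial\D_{\lambda_1}$. Let $\zeta'$ be the center of a unit disc touching $\D_{\lambda_1}$ from outside at $\zeta$. Then $|\cdot-\zeta'|$ is at least $1$ on $\D_{\lambda_1}$ and at least $1+c$ on $I$. The maximum principle gives
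\[
1-\omega_{\lambda_1}(z)\leq\log|z-\zeta'|/\log(1+c)\leq Ct.
\]
Thus $|\omega_{\lambda_2}-\omega_{\lambda_1}|\leq Ct$ outside $\mathrm{int}\,\D_{\lambda_2}$. A second application of the maximum principle gives the same bound inside.
\end{proof}

\paragraph{Upper bound.}
Fix $\delta\in(0,\kappa/2)$ and put $t=\kappa-\delta$. By Lemma \ref{lem:omega}, choose $\lambda'<\lambda<\rho$ so that $\omega=\omega_{\lambda'}$ exceeds $t$ outside $\Omega$. The ring $\mathrm{int}\,\D_{\lambda'}\setminus I$ is doubly connected with nondegenerate boundary components. It therefore has a conformal map $\Phi$ onto an annulus with radii $1$ and $e^b$, and $\log|\Phi|=b\omega$ \citep[Chapter 6]{ahlfors1979}. For $0<u<1$, the level set $\Gamma_u=\{\omega=u\}$ is an analytic Jordan curve enclosing $\{\omega<u\}$. Choose $t_1\in(t,1)$ so that $\Gamma_{t_1}$ encloses $\D_\lambda$.

Each $f\in\F_{B'}$ has a Laurent expansion $f=\sum_{j\in\mathbb Z}f_j\Phi^j$ on $\{0<\omega\leq t\}$, with $f_j\in\Hs$ and $\|f_j\|\leq B'e^{-bjt}$. Let $k=\lceil\log m/(2b)\rceil$. The series $f^{[k]}=\sum_{j\leq k}f_j\Phi^j$ is holomorphic on the whole ring. Summing geometric series gives
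\[
\|f^{[k]}\|\leq Cm^{(1-t)/2}\ \text{on }\Gamma_{t_1},\qquad
\|f-f^{[k]}\|\leq Cm^{-(t-\delta)/2}\ \text{on }\Gamma_\delta.
\]
Define a linear operator, acting on the variable $z$ alone, by
\[
\Pi f(z)=\frac1{2\pi\ii}\oint_{\Gamma_{t_1}}\frac{f^{[k]}(\zeta)}{\zeta-z}\,d\zeta.
\]
Then $\Pi f$ is holomorphic near $\D_\lambda$, and $\|\Pi f\|_\Gamma\leq Cm^{(1-t)/2}$. For $z\in I$, move the contour to $\Gamma_\delta$ and subtract Cauchy's formula for $f$. This gives $\|\Pi f(z)-f(z)\|\leq Cm^{-(t-\delta)/2}$.

Carry out Steps 1--3 of Section 3.2 with $\phi\mapsto\mathrm{Re}\,\hat\EE(\Pi\phi)$ in place of $\hat\EE$. By Lemma \ref{lem:unif}, the corresponding $\Delta$ satisfies
\[
E(\Delta)\leq Cm^{-1/2}m^{(1-t)/2}+Cm^{-(t-\delta)/2}\leq Cm^{-\kappa/2+\delta}
\]
uniformly over $\mathcal M$. Inequality \eqref{eq:oracle} gives the upper bound.

\medskip
Both of our lower bounds rest on the next lemma.

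\begin{lemma}\label{lem:lower}
Suppose that $M_r\leq c_1m\rho^r$. Consider a model in which $U=P$ has an arbitrary distribution $\pi$ on $I$. Given $P=p$, let $O$ take finitely many values $o$ with probabilities $\ell_o(p)$, which are real polynomials positive on $I$. Suppose that $\tau=a_0+a_1\int Q^{-1}d\pi$, where $a_1\neq0$, the real polynomial $Q$ has no zero in $I$, and $Q(z_0)=0$. Put $J(z,p)=\sum_o|\ell_o(z)|^2/\ell_o(p)$. If
\begin{equation}\label{eq:J}
\max_{z\in\D_\lambda}\min_{p\in I}J(z,p)<1/\rho,
\end{equation}
then $\inf_{\tilde\tau}\sup_\pi E|\tilde\tau-\tau|\geq cm^{-\omega_\lambda(z_0)/2}$.
\end{lemma}

\begin{proof}
Put $\epsilon=m^{-1/2}$, and write $\|\cdot\|_I$ and $\|\cdot\|_\D$ for the supremum norms on $I$ and $\D_\lambda$. On the real continuous functions on $I$, define the seminorm
\[
\mathsf N(\phi)=\inf_{a,q}\{\|\phi-a-q\|_I+\epsilon\|q\|_\D\},
\]
where $a$ is a real constant and $q$ is a real polynomial.

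We first bound $\mathsf N(1/Q)$. Fix $(a,q)$, and let $y$ be the expression in braces for $\phi=1/Q$. Since $1/Q$ is not constant,
\[
y\geq\epsilon\|1/Q-a\|_I\geq c\epsilon(1+|a|).
\]
The polynomial $F=1-Q\cdot(a+q)$ thus satisfies $F(z_0)=1$, $\|F\|_I\leq Cy$ and $\|F\|_\D\leq Cy/\epsilon$. As $\log|F|$ is subharmonic, $\log|F|\leq\log(Cy)+\omega_\lambda\log(1/\epsilon)$ on $\D_\lambda$. If $z_0\in\D_\lambda$, this gives $y\geq c\epsilon^{\omega_\lambda(z_0)}$. Otherwise $\omega_\lambda(z_0)=1$, and the same bound is contained in the last display. Hence $\mathsf N(1/Q)\geq c\epsilon^{\omega_\lambda(z_0)}$.

By the Hahn--Banach theorem, there is a linear functional $\nu$ dominated by $\mathsf N$ with $\nu(1/Q)=\mathsf N(1/Q)$. It is a signed measure on $I$ with total variation $0<\|\nu\|\leq1$, and
\begin{equation}\label{eq:nu}
\nu(1)=0,\qquad|\nu(q)|\leq\epsilon\|q\|_\D\quad\text{for all real polynomials }q.
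\end{equation}
By \eqref{eq:J} and compactness, there are $\rho'>\rho$ and $p_1,\ldots,p_N\in I$, not depending on $m$, such that $\min_jJ(z,p_j)\leq1/\rho'$ on $\D_\lambda$. Define the probability measures
\[
\pi_0=\frac{|\nu|}{2\|\nu\|}+\frac1{2N}\sum_{j=1}^N\delta_{p_j},\qquad\pi_1=\pi_0+\frac\nu2.
\]
Their values of $\tau$ differ by at least $c\epsilon^{\omega_\lambda(z_0)}$.

It remains to compare the data distributions. For a cluster of size $k$ with data $\mathbf o=(o_1,\ldots,o_k)$, write $\ell_{\mathbf o}=\prod_j\ell_{o_j}$. For any real unit vector $(t_{\mathbf o})$, the polynomial $q=\sum_{\mathbf o}t_{\mathbf o}\ell_{\mathbf o}/\pi_0(\ell_{\mathbf o})^{1/2}$ satisfies, on $\D_\lambda$,
\[
|q(z)|^2\leq\sum_{\mathbf o}\frac{|\ell_{\mathbf o}(z)|^2}{\pi_0(\ell_{\mathbf o})}\leq2N\min_jJ(z,p_j)^k\leq2N(\rho')^{-k}.
\]
Apply \eqref{eq:nu} and maximize over $(t_{\mathbf o})$. The chi-squared divergence between the two laws of the cluster is then
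\[
\frac14\sum_{\mathbf o}\frac{\nu(\ell_{\mathbf o})^2}{\pi_0(\ell_{\mathbf o})}\leq\frac Nm(\rho')^{-k}.
\]
The Kullback--Leibler divergence between the laws of the full sample is therefore at most
\[
\frac Nm\sum_i(\rho')^{-n_i}\leq\frac Nm\sum_rM_r(\rho')^{-r-1}\leq C.
\]
Two laws with divergence at most $C$ satisfy $\int\min(d\mathbb P_0,d\mathbb P_1)\geq e^{-C}/2$ \citep[Lemma 2.6]{tsybakov2009}. The sum of the two risks of any estimator is at least this integral times the difference in $\tau$.
\end{proof}

\paragraph{Lower bound.}
Fix $\delta>0$. Since $\Omega$ is convex, every point outside $\Omega$ is a limit of points outside $\bar\Omega$. Using Lemma \ref{lem:omega}, choose $z_0\notin\bar\Omega$ and $\lambda>\rho$ with $\omega_\lambda(z_0)\leq\kappa+\delta$. Let $Q(z)=(z-z_0)(z-\bar z_0)$. It is positive on $I$ and has no zero in $\bar\Omega$.

Let the first coordinate $x_1$ of $X$ be binary, and let the others be zero. For small $\eta>0$, assign the following probabilities given $P=p$:
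\[
\begin{array}{c|ccccc}
(x_1,a,y)&(1,1,1)&(1,1,0)&(1,0,0)&(0,1,0)&(0,0,0)\\\hline
\ell_o&\eta^2&\eta(Q-\eta)&\eta(Q+\eta)&p-\eta Q&1-p-\eta(Q+\eta)
\end{array}
\]
They are positive on $I$, sum to one, and give $\pr(A=1\mid P=p)=p$. They arise under Assumption \ref{as:ign} from $Y(0)=0$ and a binary $Y(1)$ with conditional mean $\mu_1=x_1\eta/Q$. The probability of $x_1=1$ is $\eta(2Q+\eta)$, so
\[
\tau=2\eta^2+\eta^3\int Q^{-1}d\pi.
\]
As $\eta\to0$, uniformly on $\Omega$, we have $\mu_1\to0$, while $(\alpha_1,\alpha_0)$ tends to $(2,2)$ at $x_1=1$ and to $\{1/z,1/(1-z)\}$ at $x_1=0$. Extend these functions linearly in $x_1$. Since $0,1\notin\bar\Omega$, they lie in $\F_{B_0}$ for small $\eta$, with $B_0$ not depending on $z_0$ or $\delta$. The model is thus contained in $\mathcal M$.

Moreover, $J\to w$ uniformly on $\D_\lambda\times I$. The left side of \eqref{eq:J} tends to $1/\lambda<1/\rho$, so \eqref{eq:J} holds for a small fixed $\eta$. Lemma \ref{lem:lower} bounds the minimax risk below by $cm^{-(\kappa+\delta)/2}$.

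Finally, if $\rho<\rho_\Omega$, then by \eqref{eq:D} some $z\notin\Omega$ is interior to $\D_\rho$. Hence $\kappa<1$.\hfill$\square$

\subsection*{Appendix D. Proof of Theorem \ref{thm:logit}}

\paragraph{Part (i).}
Let $e_0$ and $e_1$ be the propensity scores of units $0$ and $1$. Model \eqref{eq:logit} gives $e_0(1-e_1)\exp(D^{\T}\gamma)=(1-e_0)e_1$. For $r\geq1$, it follows that
\[
E\{K_r(\gamma)\mid U\}=E\{(1-A)Y(1)\mid U\}P(1-P)^{r-1}-E\{AY(0)\mid U\}(1-P)P^{r-1}.
\]
Summing over $r$ and adding $E(K_0\mid U)$ gives $\theta(U)=\tau(U)$. In a neighborhood of $\gamma$, the kernel $K_r$ and its first two derivatives are bounded by
\[
W_r=C(1+|Y_0|)\Big\{\prod_{l=1}^r(1-A_l)+\prod_{l=1}^rA_l\Big\},\qquad E(W_r^2)\leq C\rho_*^r.
\]
So Lemma \ref{lem:series} applies with $\lambda=\rho_*$.

The gradient of the pairwise loss satisfies
\[
E\{\dot l(\gamma)\mid X_0,X_1,U\}=\frac{e_0(1-e_0)e_1(1-e_1)}{e_0(1-e_1)+e_1(1-e_0)}\,D.
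\]
This changes sign when the units are exchanged, so $E\{\dot l(\gamma)\mid U\}=0$. The matrix $H=E\{\ddot l(\gamma)\}$ is the expectation of $DD^{\T}$ times a positive function of $(X_0,X_1,U)$. It is positive definite because $E(DD^{\T})=2E\{\var(X\mid U)\}$. The criterion in Step 1 is convex. For large $m$ it averages $M_1\geq cm$ independent terms whose first three derivatives are bounded. Its gradient at $\gamma$ is thus $O_p(m^{-1/2})$, and its Hessian there converges to $H$. Convexity and Taylor's theorem show that $\hat\gamma$ exists with probability tending to one, and that
\[
\hat\gamma-\gamma=-H^{-1}\bar T\{\dot l(\gamma)\}+o_p(m^{-1/2}).
\]

Let $G=\sum_rE\{\dot K_r(\gamma)\}$. Form $K^\dagger$ from $K(\gamma)$ by subtracting $G^{\T}H^{-1}\dot l(\gamma)$ from the term with $r=1$. Lemma \ref{lem:series}(a) gives $\TT\{\dot K(\gamma)\}=G+o_p(1)$ and $\TT(W)=O_p(1)$. A second Taylor expansion yields
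\[
\check\tau=\TT(K^\dagger)+o_p(m^{-1/2}).
\]
The estimators $\hat G$ and $\hat H$ are consistent, so $|\check K_r-K_r^\dagger|\leq\epsilon_m\{W_r+1(r=1)\}$ with $\epsilon_m=o_p(1)$. The correction leaves $\theta(U)$ unchanged and is uncorrelated with $\xi_0$. Each $K_r(\gamma)$ is $(2A_0-1)Y_0$ times a nonnegative function of treatments and covariates. Hence $\sum_rE(K_r^\dagger\xi_0)\geq E(K_0\xi_0)=E(\xi^2)$. Condition \ref{cond}(i) and Lemma \ref{lem:series} complete the proof of (i).

\paragraph{Part (ii).}
In \eqref{eq:glmm}, set $\gamma_0$ and all slopes to zero. Let $X$ be uniform and independent of everything else, so that it can be discarded. Let $h$ be logistic, so that $U=\mathrm{logit}\,P$. Let $g^{-1}$ be the Laplace distribution function, equal to $e^t/2$ for $t\leq0$ and to $1-e^{-t}/2$ for $t\geq0$. Take $\beta_{10}=-\beta_{00}=-\log(2\eta)$. For small $\eta$ and $p\in I$,
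\[
\mu_1=1-\eta\frac{1-p}p,\qquad\mu_0=\eta\frac p{1-p},\qquad
\tau=1+2\eta-\eta\int\frac{d\pi(p)}{p(1-p)}.
\]
The cells $(A,Y)=(1,1),(1,0),(0,1),(0,0)$ have probabilities
\[
p-\eta(1-p),\qquad\eta(1-p),\qquad\eta p,\qquad1-p-\eta p.
\]
Fix $\lambda\in(\rho,\rho_*)$. Again $J\to w$ uniformly on $\D_\lambda\times I$ as $\eta\to0$, so \eqref{eq:J} holds for a small fixed $\eta$. The minima of $w(0,\cdot)$ and $w(1,\cdot)$ over $I$ are $1/(1-\underline p)$ and $1/\bar p$. One zero $z_0$ of $Q(z)=z(1-z)$ is therefore interior to $\D_\lambda$, and $\omega_\lambda(z_0)<1$. Lemma \ref{lem:lower} gives the risk bound.

If all $n_i\leq k$, the law of the data depends only on the first $k$ moments of $\pi$. Since $1/Q$ is not a polynomial on $I$, some finite signed measure annihilates $1,p,\ldots,p^k$ but not $1/Q$. Its normalized positive and negative parts give the same law of the data and different values of $\tau$.\hfill$\square$

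\end{document}
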